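\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}[1]{\mathbb P\left\{#1\right\}}
\newcommand{\Dmin}{\Delta_{\min}}
\let\epsilon\varepsilon

\title{Prior Sensitivity of the Finite-Horizon Gittins Index Strategy:\\ Cauchy Tails and a Cubic Recovery Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-horizon Gittins index strategy for Gaussian bandits is known to match the finite-time regret bound of UCB when the prior is flat, and to match it asymptotically when the prior is Gaussian. We determine how far these results extend. Among priors whose density $p$ has a Lipschitz logarithm, the finite-time bound holds if and only if $\sup_\theta p(\theta)/p(\theta+x)=O(x^2)$ as $x\to\infty$. It therefore holds for the Cauchy prior and fails for every such prior with a finite mean. A Gaussian prior with variance $\sigma^2$ that underestimates two arms with gap $\Delta$ by a large amount $M$ is forgotten only at horizons $n$ with $\log n\sim 8M^3/(27\sigma^2\Delta)$. Uniformly over the gap, it is forgotten only when $\log\log n\sim M^2/(2\sigma^2)$. The same results hold for the Bayesian optimal strategy with two arms.
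\end{abstract}

\section{Introduction}

A forecaster who starts from a poor prior is soon corrected by the data. A learner in a multi-armed bandit decides which data to collect, and an arm that the prior underrates may never get the chance to correct it. This article measures the cost of that effect for the finite-horizon Gittins index strategy and for the Bayesian optimal strategy that it approximates.

There are $d\ge2$ arms with unknown means $\mu\in\R^d$, not all equal, and a known horizon $n\ge d$. Choosing arm $I_t$ in round $t$ yields a reward with law $\mathcal N(\mu_{I_t},1)$. Let $\Delta_i=\max_j\mu_j-\mu_i$, let $\Dmin$ be the smallest positive gap, and let $T_i(t)$ count the plays of arm $i$ in the first $t$ rounds. The regret and the benchmark against which we measure it are
\[
R_\mu(n)=\sum_{i=1}^d\Delta_i\,\E[T_i(n)]\,,\qquad
L_\mu(n)=\sum_{i:\Delta_i>0}\left(\frac{\log n}{\Delta_i}+\Delta_i\right).
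\]
Let $\rho(n)$ be the supremum of $R_\mu(n)/L_\mu(n)$ over all instances. This ratio is bounded for UCB \citep{ACF02}, and the logarithmic growth of $L_\mu$ is unavoidable \citep{LR85}. Following \citet{Lat18}, we call a strategy \emph{sub-UCB} if $\rho$ is bounded.

The two strategies we study give the means independent priors with a common density $p$, which may be improper. Both begin by choosing each arm once, which excludes the trivial failure of never trying an arm. After that the \emph{Gittins strategy} chooses an arm whose posterior has the largest finite-horizon index \citep{BJK56,Git79}. The \emph{Bayesian strategy} chooses an arm that is optimal for maximising the posterior expected sum of the remaining rewards. Throughout, ``the strategy'' means either the Gittins strategy with any $d$ or the Bayesian strategy with $d=2$.

\citet{Lat16} proved that the strategy is sub-UCB when $p$ is flat. For Gaussian priors he proved the corresponding bound in the limit $n\to\infty$ with $\mu$ fixed, and he asked how long the strategy needs to recover from a mis-specified prior. We know of no finite-time frequentist analysis of either strategy with a non-flat prior. Related results for other algorithms are listed in Appendix~\ref{sec:history}.

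Two guesses are natural. The first is that a prior should be as good as the flat one if it moves the posterior mean by a bounded amount, as Student and Laplace priors do. The second is that a Gaussian prior that is wrong by $M$ should be forgotten once $n$ passes $\exp(M^2/(2\sigma^2))$, roughly the reciprocal of the prior density at the truth. Both guesses are false. Our contributions are as follows.

\paragraph{Contribution 1 \normalfont(Section~\ref{sec:regular})}
A characterisation of the priors for which the strategy is sub-UCB, among those with $\log p$ Lipschitz. The condition is that for some constant $C$,
\begin{equation}\label{eq:cauchy}
p(\theta)\le C(1+x^2)\,p(\theta+x)\qquad\text{for all }\theta\in\R\text{ and }x\ge0\,.
\end{equation}
The Cauchy prior lies exactly on the boundary. Beyond it, the upper and lower bounds give the order of the loss.
\begin{center}
\begin{tabular}{ll}
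\toprule
\textbf{Prior} & \textbf{Worst-case ratio} $\rho(n)$\\
\midrule
Flat, Cauchy, or Student with $q\le1$ degrees of freedom & $O(1)$\\
Student with $q>1$ degrees of freedom & $\Theta\big(\log^{(q-1)/2}n\big)$\\
Laplace, $p(\theta)\propto e^{-\kappa|\theta|}$ & $\Theta\big(e^{\kappa\sqrt{2\log n}}/\log n\big)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contribution 2 \normalfont(Section~\ref{sec:gauss})}
An answer to Lattimore's question, with exact constants in the exponents. Take the prior $\mathcal N(0,\sigma^2)$ and let $n^*$ be the last horizon at which $R_\mu(n)$ exceeds a large fixed multiple of $L_\mu(n)$. As $M\to\infty$,
\[
\log n^*\sim\frac{8M^3}{27\sigma^2\Delta}\quad\text{for }\mu=(M+\Delta,M)\,,\qquad
\log\log n^*\sim\frac{M^2}{2\sigma^2}\quad\text{for the worst }\mu\in[-M,M]^2\,.
\]
The cube is not peculiar to Bayesian methods. It appears, with $1/4$ in place of $8/27$, for every strategy that saves $1/\sigma^2$ plays of a bad arm when the prior mean of that arm is correct.

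\paragraph{Contribution 3 \normalfont(Section~\ref{sec:index} and Appendices~\ref{sec:bayes} and~\ref{sec:conc})}
Sharper or more general versions of three tools of \citet{Lat16}. We extend his lower bound on the index to non-Gaussian priors and his comparison between the Bayesian strategy and the index to arbitrary priors. We also remove a factor of $\log n$ from his bound on the probability that the index underestimates the mean. That factor is the room that the term $x^2$ in \eqref{eq:cauchy} uses up.

\section{Bounds on the Gittins Index}\label{sec:index}

Let $P$ be a probability measure on $\R$ with finite mean. Draw $\theta\sim P$ and, given $\theta$, let $Y_1,Y_2,\ldots$ be independent with law $\mathcal N(\theta,1)$. With $m$ rounds remaining, define
\[
\gamma(P,m)=\max\Big\{\lambda:\max_{1\le\tau\le m}\E[\tau(\theta-\lambda)]\ge0\Big\}\,,\qquad
W_m(P,\lambda)=\max_{0\le\tau\le m}\E[\tau(\theta-\lambda)]\,,
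\]
where $\tau$ ranges over stopping times of $(Y_s)$. The Gittins index $\gamma(P,m)$ is non-decreasing in $m$. Directly from the definitions, for every $\lambda$,
\begin{gather}
\E\theta\le\gamma(P,m)\le\lambda+W_m(P,\lambda)\le\lambda+m\,\E(\theta-\lambda)^+\,,\label{eq:basic}\\
m\,\E(\theta-\lambda)^+<\E(\lambda-\theta)^+\quad\Longrightarrow\quad\gamma(P,m)<\lambda\,.\label{eq:stop}
\end{gather}

We call the prior \emph{regular} if $\log p$ is $\kappa$-Lipschitz for some $\kappa$, and we set
\[
\omega(x)=\sup_{\theta}\frac{p(\theta)}{p(\theta+x)}\,,\qquad\bar\omega(x)=\sup_{0\le u\le x}\omega(u)\ge1\,.
\]
After $T$ rewards with empirical mean $y$, the posterior $P_{y,T}$ has density proportional to $p(\theta)e^{-T(\theta-y)^2/2}$. We allow any real $T\ge1$ in this notation. Finally, write
\[
\Psi(z,T)=\bar z\,(\bar z^2+T)\,e^{\bar z^2/2}\,,\qquad\text{where }\bar z=\max\{z,2\}\,.
\]

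\begin{theorem}\label{thm:index}
For a regular prior there is a constant $C_1\ge1$ such that for all $y\in\R$, $T\ge1$ and $z\ge2$,
\[
m\ge C_1\,\omega\big(z/\sqrt T\big)\,\Psi(z,T)\quad\Longrightarrow\quad\gamma(P_{y,T},m)\ge y+z/\sqrt T\,.
\]
\end{theorem}

\paragraph{Remark on constants}
The positive constants $c$ and $C$ may change from line to line. They, and the meaning of ``$n$ large'', depend only on $\kappa$ for regular priors and only on $\sigma$ for Gaussian priors. The standard Gaussian density and upper tail are $\phi$ and $\bar\Phi$.

\medskip
For the flat prior $\omega\equiv1$, and Theorem~\ref{thm:index} is essentially the lower bound of \citet{Lat16}. The proof combines two stopping times of the form $\tau(\ell,h)=\min\{t\ge1:\sum_{s\le t}(\ell-Y_s)\ge h\}$ with $h>0$, whose properties are classical \citep{Sie85}.

\begin{lemma}\label{lem:wald}
If $\theta>\ell$, then $\P{\tau(\ell,h)<\infty\mid\theta}\le e^{-2h(\theta-\ell)}$. If $\theta<\ell$, then $(\ell-\theta)\,\E[\tau(\ell,h)\mid\theta]\le h+1+(\ell-\theta)$.
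\end{lemma}

\begin{proof}
The first claim is Ville's maximal inequality for the martingale $\exp(2(\theta-\ell)\sum_{s\le t}(\ell-Y_s))$. In the second, Wald's identity shows that the left side is $h$ plus the mean overshoot. For $\xi\sim\mathcal N(\ell-\theta,1)$ the function $u\mapsto\E[\xi-u\mid\xi\ge u]$ is decreasing, so the mean overshoot is at most $\E[\xi\mid\xi\ge0]\le\ell-\theta+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Under $P_{y,T}$ the variable $U=\sqrt T(\theta-y)$ has density $f(u)\propto\phi(u)p(y+u/\sqrt T)$. By regularity the normalising constant lies between $cp(y)$ and $Cp(y)$. Hence
\begin{equation}\label{eq:density}
c\,\phi(u)\frac{p(y+u/\sqrt T)}{p(y)}\le f(u)\le C\,\phi(u)\frac{p(y+u/\sqrt T)}{p(y)}\,,\qquad\text{and so}\quad f(u)\le Ce^{-u^2/4}\,.
\end{equation}
Put $x=z/\sqrt T$, $\lambda=y+x$ and $\delta=x/z^2\le1/2$, and let
\[
\tau=\min\{m,\ \tau(\lambda-x/2,\,2/x),\ \tau(\lambda,\,1/\delta)\}\,.
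\]
We bound $\E[\tau(\theta-\lambda)]$ from below using Lemma~\ref{lem:wald} on three ranges of $\theta$. The remaining values of $\theta$ contribute a non-negative amount.

If $\lambda+\delta\le\theta\le\lambda+2\delta$, then $\E[\tau\mid\theta]\ge m(1-2e^{-2})\ge m/2$. This range is the event $z+1/z\le U\le z+2/z$, whose probability is at least $ce^{-z^2/2}/(z\omega(x))$ by \eqref{eq:density}.

If $\theta\le\lambda-3x/4$, then $\E[\tau\mid\theta]\le1+(2/x+1)(4/x)\le10(1+x^{-2})$. Since $\E(\lambda-\theta)^+\le x+C/\sqrt T\le Cx$, this range costs at most $C(x+1/x)$.

If $\lambda-3x/4<\theta<\lambda$, then $(\lambda-\theta)\E[\tau\mid\theta]\le1/\delta+1+x\le2z^2/x+x$. This range has probability at most $\P{U>z/4}\le C/z^2$, so it too costs at most $C(x+1/x)$.

Since $\delta=1/(z\sqrt T)$ and $x+1/x=(z^2+T)/(z\sqrt T)$, we obtain
\[
z\sqrt T\ \E[\tau(\theta-\lambda)]\ge\frac{c\,m\,e^{-z^2/2}}{z\,\omega(x)}-C(z^2+T)\,.
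\]
The right side is non-negative when $C_1$ is large enough.
\end{proof}

The Gaussian prior $\mathcal N(0,\sigma^2)$ is not regular. With $k=1/\sigma^2$ its posterior is
\begin{equation}\label{eq:gpost}
\mathcal N(\nu,1/s)\,,\qquad\text{where }s=T+k\text{ and }\nu=Ty/s\,.
\end{equation}
This is the posterior $P_{\nu,s}$ of the flat prior, so Theorem~\ref{thm:index} applies to it with $\omega\equiv1$ and $(\nu,s)$ in place of $(y,T)$.

\section{Regret Bounds for Regular Priors}\label{sec:regular}

From now on $w=\sqrt{2\log n}$.

\begin{theorem}\label{thm:regular}
Suppose the prior is regular.
\begin{enumerate}
\item[(a)] For all $n$ and $\mu$, \ $R_\mu(n)\le C\big(L_\mu(n)+\bar\omega(w)/\Dmin\big)$.
\item[(b)] For $n$ large and every $y_0\in\R$ there is a $\mu\in\R^2$ with gap $\Delta=1/w$ and $|\mu_i-y_0-w|\le\kappa+2$ such that
\[
R_\mu(n)\ge\frac c\Delta\cdot\frac{p(y_0)}{p(y_0+w)}\,.
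\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:cauchy}
For a regular prior and $n$ large,
\[
c\,\frac{\omega(w)}{\log n}\le\rho(n)\le C\left(1+\frac{\bar\omega(w)}{\log n}\right).
\]
The strategy is sub-UCB if and only if \eqref{eq:cauchy} holds. In particular, it is not sub-UCB for any regular probability density with a finite mean.
\end{corollary}

\begin{proof}
The upper bound holds for all $n$ because $L_\mu(n)\ge\log(n)/\Dmin$. The lower bound holds because $L_\mu(n)\le2\log(n)/\Delta$ in part (b). Since $\log n=w^2/2$, condition \eqref{eq:cauchy} makes $\rho$ bounded. Conversely, if $\rho$ is bounded, then $\omega(x)=O(x^2)$ along $x=\sqrt{2\log n}$. These points are at most one apart and $\log\omega$ is $\kappa$-Lipschitz, so \eqref{eq:cauchy} follows. Finally, \eqref{eq:cauchy} with $\theta=0$ forces $\int_0^\infty xp(x)\,dx=\infty$.
\end{proof}

The table in the introduction follows, since $\omega(x)=\Theta((1+x)^{q+1})$ for the Student prior and $\omega(x)=e^{\kappa x}$ for the Laplace prior.

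The mechanism is as follows. The best arm is abandoned if its first reward falls about $w$ below its mean. Under the flat prior this costs $O(1/\Delta)$ in expectation, while the benchmark allows $w^2/\Delta$. A prior that favours the misleading observation over the truth by some factor multiplies the cost by that factor. So a ratio of order $w^2$ over a distance $w$ is affordable, and no more.

The proof needs several lemmas, some of which also cover Gaussian priors for later use. Order the arms so that $\mu_1\ge\cdots\ge\mu_d$. Each arm has its own sequence of rewards, and $\hat\mu_{i,T}$ is the mean of the first $T$ of them. In a given round $t>d$, let $\theta_i$ be distributed according to the posterior of arm $i$, and let $\gamma_i(t)$ be the index of that posterior with $m=n-t+1$. Expectations involving $\theta_i$ are posterior expectations. Define
\[
Z_i(m)=\sup_{T\in\{1,2,\ldots\}}\big(\mu_i-\gamma(P_{\hat\mu_{i,T},T},m)\big)\,.
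\]
These variables are independent across arms and non-increasing in $m$. The next two lemmas are the only facts about the strategy that we use. They are proved in Appendix~\ref{sec:bayes}.

\begin{lemma}\label{lem:optimism}
In every round $t>d$ and for every $\lambda$, \ $\max_j\gamma_j(t)\le\lambda+n^2\,\E(\theta_{I_t}-\lambda)^+$.
\end{lemma}

\begin{lemma}\label{lem:trap}
Let $d=2$ and $n$ be large. Suppose the prior is regular, or is $\mathcal N(0,\sigma^2)$ with $|\mu_2|\le\sigma w/4$. There is an event $G$, determined by the rewards of arm $2$ and with $\P G\ge1/2$, on which the following holds. If $3\le t\le n/2$ and
\begin{equation}\label{eq:trap}
5n\,\E(\theta_1-\lambda)^+<\E(\lambda-\theta_1)^+
\end{equation}
for some $\lambda\le\mu_2-w^{-2}$, then $I_t=2$.
\end{lemma}

Next is the concentration inequality, which is proved in Appendix~\ref{sec:conc}.

\begin{lemma}\label{lem:conc}
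Let $S_T$ be a standard Gaussian random walk, let $\epsilon,N>0$ and $K\ge1$, and put $z_T=S_T/\sqrt T-\epsilon\sqrt T$. Then for a universal constant $C$,
\[
\P{\exists T\ge1:z_T\ge-K\text{ and }\Psi(z_T,T)\ge N}\le\frac{CK^2}{N\epsilon^2}\,.
\]
\end{lemma}

\begin{lemma}\label{lem:Z}
For a regular prior, $m\le n$ and $\epsilon>0$, \ $\P{Z_i(m)>\epsilon}\le C\bar\omega(w)/(m\epsilon^2)$.
\end{lemma}

\begin{proof}
Let $S_T=T(\mu_i-\hat\mu_{i,T})$, so that $\mu_i-\epsilon=\hat\mu_{i,T}+z_T/\sqrt T$. Suppose the index is below this level for some $T$. The index is at least $\hat\mu_{i,T}-C/\sqrt T$ by \eqref{eq:basic} and \eqref{eq:density}, so $z_T\ge-C$. If $\bar z_T\le w$, then Theorem~\ref{thm:index} gives $\Psi(z_T,T)\ge m/(C_1\bar\omega(w))$. If $\bar z_T>w$, the same inequality holds because $\Psi(z_T,T)\ge n$. Now apply Lemma~\ref{lem:conc}.
\end{proof}

In the next three lemmas the prior is either regular, or is $\mathcal N(0,\sigma^2)$ with $\max_i\mu_i^2\le\log n$. Let $F$ be the event that $|\hat\mu_{i,T}-\mu_i|>\sqrt{6\log(n)/T}$ for some $i$ and some $T\le n$. A union bound gives $\P F\le1/n$.

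\begin{lemma}\label{lem:width}
There is an $a=C\sqrt{\log n}$ such that, if $F$ does not occur, then for all $t>d$,
\[
\max_j\gamma_j(t)\le\mu_{I_t}+\frac a{\sqrt{T_{I_t}(t-1)}}\qquad\text{and}\qquad\gamma_1(t)\ge\mu_1-\frac a{\sqrt{T_1(t-1)}}\,.
\]
\end{lemma}

\begin{proof}
For a regular prior and $\lambda=y+\sqrt{8\log(n)/T}$, the bound \eqref{eq:density} gives $\E(\theta-\lambda)^+\le Cn^{-2}/\sqrt T$ and $\E\theta\ge y-C/\sqrt T$. The claims follow from Lemma~\ref{lem:optimism} and \eqref{eq:basic}. For a Gaussian prior the same bounds hold with $\nu$ in place of $y$, and $|\nu-\mu_i|\le|y-\mu_i|+\sqrt{k/T}\,|\mu_i|$.
\end{proof}

For $\Delta_i>0$ and $\eta\in(0,1/2]$, let $u_i(\eta)=\lfloor a^2/(\eta\Delta_i)^2\rfloor+1$. As in \citet{Lat16}, we treat the two halves of the horizon separately.

\begin{lemma}\label{lem:half}
Suppose $\Delta_2>0$ and $\sum_{i\ge2}u_i(\eta)\le n/4$. If $F$ does not occur and $Z_1(\lceil n/2\rceil)\le(1-\eta)\Delta_2$, then $T_i(n)\le u_i(\eta)$ for all $i\ge2$.
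\end{lemma}

\begin{proof}
Consider a round in which $\gamma_1(t)\ge\mu_1-(1-\eta)\Delta_2$. Then $\gamma_1(t)\ge\mu_i+\eta\Delta_i$ for each $i\ge2$, so by Lemma~\ref{lem:width} arm $i$ can be chosen only if $T_i(t-1)<u_i(\eta)$. Every round $d<t\le\lceil n/2\rceil$ is of this kind by assumption. Hence $T_1(\lceil n/2\rceil)\ge n/4\ge u_2(\eta)$. Lemma~\ref{lem:width} now gives $\gamma_1(t)\ge\mu_1-\eta\Delta_2$ in all later rounds, so they are of this kind too.
\end{proof}

\begin{lemma}\label{lem:regret}
If $\P{Z_i(m)>\epsilon}\le\Omega/(m\epsilon^2)$ for $i\in\{1,2\}$, all $m\le n$ and all $\epsilon>0$, then $R_\mu(n)\le C(L_\mu(n)+\Omega/\Dmin)$.
\end{lemma}

\begin{proof}
Write $u_i=u_i(1/2)$, so that $\sum_{i:\Delta_i>0}\Delta_iu_i\le CL_\mu(n)$. The event $F$ contributes at most $\max_i\Delta_i\le L_\mu(n)$ to the regret. Outside $F$ we split the suboptimal arms into two groups.

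Arms with $0<\Delta_i\le4\Delta_2$ exist only if $\Delta_2=\Dmin$, and together they cost at most $4n\Delta_2$. If $\sum_{i\ge2}u_i>n/4$, this is at most $16\sum_{i\ge2}\Delta_iu_i$. Otherwise Lemma~\ref{lem:half} bounds their expected cost by
\[
\sum_{i\ge2}\Delta_iu_i+4n\Delta_2\,\P{Z_1(\lceil n/2\rceil)>\Delta_2/2}\le CL_\mu(n)+\frac{32\,\Omega}{\Dmin}\,.
\]

Now suppose an arm with $\Delta_i>4\Delta_2$ is chosen after it has already been played $u_i$ times, with $m$ rounds remaining. By Lemma~\ref{lem:width} every index is below $\mu_1-\Delta_i/2$. Thus $Z_1(m)>\Delta_i/2$ and $Z_2(m)>\Delta_i/2-\Delta_2>\Delta_i/4$. With $V_m=4\min\{Z_1(m),Z_2(m)\}$ this means $\Dmin\le\Delta_i<V_m$. By independence,
\[
h(\epsilon):=\sum_{m=1}^n\P{V_m>\epsilon}\le\sum_{m\ge1}\min\left\{1,\frac{16\,\Omega}{m\epsilon^2}\right\}^2\le\frac{32\,\Omega}{\epsilon^2}\,.
\]
The expected cost of all such rounds is at most $\Dmin h(\Dmin)+\int_{\Dmin}^\infty h(\epsilon)\,d\epsilon\le64\,\Omega/\Dmin$.
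\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Part (a) follows from Lemmas~\ref{lem:Z} and~\ref{lem:regret}.

For part (b), let $r=p(y_0)/p(y_0+w)$, let $A\ge1$ be a constant chosen below, and define $x>0$ by
\[
r\,x^3e^{x^2/2}=An\,.
\]
Since $|\log r|\le\kappa w$, we have $|x-w|\le\kappa+1$ once $n$ is large in terms of $\kappa$ and $A$. Set
\[
\lambda=y_0+x\,,\qquad\mu_2=\lambda+1/w\,,\qquad\mu_1=\lambda+2/w\,.
\]
Let $E$ be the event that the first reward $y$ of arm $1$ lies in $[y_0-1/w,y_0]$. On $E$ we have $p(\lambda)/p(y)\le C/r$ by regularity. So by \eqref{eq:density}, the posterior $P_{y,1}$ satisfies
\[
\E(\theta_1-\lambda)^+\le\frac Cr\int_0^\infty ve^{\kappa v}\phi(x+v)\,dv\le\frac{Ce^{-x^2/2}}{r\,x^2}=\frac{Cx}{An}\,,\qquad
\E(\lambda-\theta_1)^+\ge x-C\ge\frac x2\,.
\]
Here $C$ does not depend on $A$, so we can fix $A$ to make \eqref{eq:trap} hold. By Lemma~\ref{lem:trap}, on $E\cap G$ arm $2$ is chosen in every round $3\le t\le n/2$. The events $E$ and $G$ are independent, and
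\[
\P E\ge\frac{\phi(x+3/w)}w\ge\frac{c\,e^{-x^2/2}}w\ge\frac{c\,r\,w^2}n\,.
\]
Therefore $R_\mu(n)\ge\frac1w\cdot\frac n4\cdot\frac12\P E\ge c\,r\,w=c\,r/\Delta$.
\end{proof}

\section{Regret Bounds for Gaussian Priors}\label{sec:gauss}

Now let the prior be $\mathcal N(0,\sigma^2)$, with $k=1/\sigma^2$ fixed. By translation there is no loss in centring it at zero. The regret is governed by
\[
\psi(\alpha)=\max_{v>0}\left(v-\frac{v^2}2-\frac{2\alpha}v\right),\qquad\alpha>0\,.
\]
This function is continuous and strictly decreasing, with $\psi(0+)=1/2$. It vanishes at $\alpha=8/27$, because $\max_{v>0}(v^2-v^3/2)=16/27$.

\begin{theorem}\label{thm:gauss}
\begin{enumerate}
\item[(a)] If $\mu\in[-B,B]^d$ and $1\le B^2\le\log n$, then $R_\mu(n)\le C\big(L_\mu(n)+B^5e^{kB^2/2}/\Dmin\big)$.
\end{enumerate}
Next fix $\alpha>0$ and let $\mu=(M+\Delta,M)$, where $M\to\infty$ and both $\Delta\in(0,1]$ and $n$ may depend on $M$.
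\begin{enumerate}
\item[(b)] If $\Delta\log n\ge(\alpha-o(1))kM^3$, then \ $\Delta R_\mu(n)\le C\log n+\exp\big((\psi(\alpha)+o(1))kM^2\big)$.
\item[(c)] If $\Delta\log n\sim\alpha kM^3$, then \ $\Delta R_\mu(n)\ge\exp\big((\psi(\alpha)-o(1))kM^2\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:recover}
Fix any $A$ that is sufficiently large in terms of $\sigma$. For $\mathcal M\subset\R^2$, let $n^*(\mathcal M)$ be the largest $n$ such that $R_\mu(n)>AL_\mu(n)$ for some $\mu\in\mathcal M$. For fixed $\Delta\in(0,1]$ and $M\to\infty$,
\[
\log n^*\big(\{(M+\Delta,M)\}\big)\sim\frac{8M^3}{27\sigma^2\Delta}\qquad\text{and}\qquad\log\log n^*\big([-M,M]^2\big)\sim\frac{M^2}{2\sigma^2}\,.
\]
\end{corollary}

\begin{proof}
For $\alpha<8/27$, part (c) gives regret exponential in $M^2$ while $L_\mu(n)=O(M^3)$. For $\alpha>8/27$, part (b) gives $R_\mu(n)\le AL_\mu(n)$ eventually along every sequence of horizons with $\Delta\log n\ge\alpha kM^3$. This proves the first claim.

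For the second, part (a) shows that $R_\mu(n)\le AL_\mu(n)$ on $[-M,M]^2$ once $\log n\ge M^5e^{kM^2/2}$. Conversely, given $\beta\in(0,1/2)$, choose $\alpha$ with $\psi(\alpha)>\beta$. Take $\log n\sim e^{\beta kM^2}$ and $\Delta=\alpha kM^3/\log n$. Part (c), applied at $(M-1+\Delta,M-1)$, gives $R_\mu(n)/L_\mu(n)\to\infty$.
\end{proof}

The variable $v$ describes the most likely way to lose the best arm. Its posterior mean drops to about $M-vM$, where it is abandoned after about $w^2/(vM)^2$ plays. Relative to the flat prior, this event is more likely by the ratio of prior densities, $\exp(kM^2(v-v^2/2))$. The gap makes it less likely by a factor of about $\exp(-\Delta w^2/(vM))$. The gap wins only when $\Delta w^2$ is of order $kM^3$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Fix an arm $i$ and a level $\lambda=\mu_i-\epsilon$, and let $S_T=T(\mu_i-\hat\mu_{i,T})$. In the notation of \eqref{eq:gpost}, the standardised distance from the posterior mean to $\lambda$ is
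\begin{equation}\label{eq:zeta}
\zeta_T=\sqrt s\,(\lambda-\nu)=\frac{k\lambda+S_T-\epsilon T}{\sqrt s}\,,\qquad s=T+k\,.
\end{equation}

\emph{Part (a).} Suppose the index with $m$ rounds remaining is below $\lambda$ after $T$ plays. Then $\zeta_T>0$ by \eqref{eq:basic}, and $\Psi(\zeta_T,s)\ge m/C_1$ by Theorem~\ref{thm:index}. Let $z_T$ be as in Lemma~\ref{lem:conc}. Since $\lambda\le B$, we have $\zeta_T\le(kB+z_T\sqrt T)/\sqrt s$. This gives $z_T\ge-kB$ and, by Cauchy--Schwarz, $\bar\zeta_T^2\le\bar z_T^2+kB^2$. Hence $\Psi(\zeta_T,s)\le CB^3e^{kB^2/2}\Psi(z_T,T)$. Lemma~\ref{lem:conc} with $K=1+kB$ yields
\begin{equation}\label{eq:Zgauss}
\P{Z_i(m)>\epsilon}\le\frac{CB^5e^{kB^2/2}}{m\epsilon^2}\,,
\end{equation}
and Lemma~\ref{lem:regret} completes this part.

In the other two parts $\Delta w^2\ge\alpha kM^3$ eventually. So $M=o(w)$ and $\Delta w^2\to\infty$, and Lemmas~\ref{lem:trap} and~\ref{lem:half} apply. We take $i=1$ in \eqref{eq:zeta} and assume that $M$ is large.

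\emph{Part (b).} Fix $\alpha'\in(0,\alpha)$ and choose $\eta\in(0,1/2]$ with $(1-\eta)^2\alpha>\alpha'$. Let $m=\lceil n/2\rceil$ and $\epsilon=(1-\eta)\Delta$. Since $u_2(\eta)=O(\log^3n)$, we may use Lemma~\ref{lem:half} with both $1/2$ and $\eta$:
\[
\E[T_2(n)]\le1+u_2(1/2)+u_2(\eta)\,\P{Z_1(m)>\Delta/2}+n\,\P{Z_1(m)>\epsilon}\,.
\]
The first probability tends to zero by \eqref{eq:Zgauss}. Therefore
\begin{equation}\label{eq:reduce}
\Delta R_\mu(n)\le C\log n+n\Delta^2\,\P{Z_1(m)>\epsilon}\,.
\end{equation}

If the index is below $\lambda$ for some $T>w^8$, then $\zeta_T>0$, so $S_T>\epsilon T-k\lambda\ge\epsilon T/2$. By Lemma~\ref{lem:max}(b) this has probability at most $e^{-w^4/8}\le1/n$.

For $T\le w^8$, define $b=b_T>0$ by $C_1w(w^2+s)e^{b^2/2}=m$. Then $2\le b\le w$, and $b\sim w$ uniformly in $T$. By Theorem~\ref{thm:index}, the index can be below $\lambda$ only if $\zeta_T>b$. This has probability $\bar\Phi(g_T)$, where
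\begin{equation}\label{eq:g}
g_T=\frac{b\sqrt s+\epsilon T-k\lambda}{\sqrt T}\,.
\end{equation}
Note that $g_T\ge b-k\lambda\ge w/2$. With $\xi=b/\sqrt s$ we have
\[
\frac{g_T^2}2\ge\xi g_T\sqrt T-\frac{T\xi^2}2=\frac{b^2}2+\frac{\epsilon b^2}\xi-k\Big(\mu_1\xi-\frac{\xi^2}2\Big)\,.
\]
The choice of $\eta$ ensures that $(1-\eta)\epsilon b^2\ge2\alpha'k\mu_1^3$. Writing $\xi=v\mu_1$ and using the definition of $\psi$,
\[
\frac{g_T^2}2\ge\frac{b^2}2+\eta\epsilon b\sqrt s-k\mu_1^2\,\psi(\alpha')\,.
\]
Summing the Gaussian tail bound over $T$ gives, with $C_\eta$ depending also on $\eta$,
\[
\sum_{T\le w^8}\bar\Phi(g_T)\le\frac{Ce^{k\mu_1^2\psi(\alpha')}}n\sum_{T\ge1}(w^2+s)\,e^{-\eta\epsilon w\sqrt s/2}\le\frac{C_\eta\,e^{k\mu_1^2\psi(\alpha')}}n\left(\frac1{\epsilon^2}+\frac1{\epsilon^4w^4}\right).
\]
The bracket is at most $8/\Delta^2$, because $\epsilon w^2\ge1$ and $\epsilon\ge\Delta/2$. Substitute into \eqref{eq:reduce} and let $\alpha'$ increase to $\alpha$.

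\emph{Part (c).} Let $\lambda=M-w^{-2}$, so that $\epsilon=\Delta+w^{-2}$. Now define $b$ by $b^3e^{b^2/2}=5n$. Then $b\sim w$ and $\epsilon b^2\sim2\alpha kM^3$. If $\zeta_T\ge b$, the posterior of arm $1$ after $T$ plays satisfies \eqref{eq:trap}, because
\[
5n\,\E(\theta_1-\lambda)^+\le\frac{5n\,\phi(\zeta_T)}{\zeta_T^2\sqrt s}<\frac{\zeta_T}{\sqrt s}\le\E(\lambda-\theta_1)^+\,.
\]
Define $g_T$ by \eqref{eq:g} with these $b$, $\epsilon$ and $\lambda$, and put $\ell_T=g_T\sqrt T$. Then $\zeta_T\ge b$ is the event $S_T\ge\ell_T$.

Let $v$ attain the maximum in $\psi(\alpha)$, put $t_0=b^2/(vM)^2$, and let $\mathcal T$ be the set of integers in $[t_0,(1+M^{-1/2})t_0]$. Since $t_0/M$ is bounded away from zero, $|\mathcal T|\ge t_0/(2\sqrt M)$. Uniformly over $T\in\mathcal T$,
\begin{align*}
b(g_T-b)&=b^2\big(\sqrt{1+k/T}-1\big)+\epsilon b\sqrt T-\frac{k\lambda b}{\sqrt T}\\
&=kM^2\Big(\frac{v^2}2+\frac{2\alpha}v-v+o(1)\Big)=-(\psi(\alpha)+o(1))\,kM^2\,.
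\end{align*}
In particular $(g_T-b)^2=O(M^4/b^2)=O(M)$ and $g_T\sim b$. It follows that
\begin{equation}\label{eq:single}
\bar\Phi(g_T)\ge\frac{c\,e^{-g_T^2/2}}b\ge\frac{b^2}n\exp\big((\psi(\alpha)-o(1))kM^2\big)\,.
\end{equation}

To add these probabilities, consider for $T\in\mathcal T$ the events
\[
E_T=\{\ell_T\le S_T<\ell_T+1\}\cap\{S_{T+j}-S_T<j\text{ for all }j\ge1\}\,.
\]
On $\mathcal T$ the increments of $\ell_T$ are at least $b/(2\sqrt{2t_0+k})\ge2$. So on $E_T$ we have $S_{T+j}<\ell_T+2j\le\ell_{T+j}$ whenever $j\ge1$ and $T+j\in\mathcal T$, and the events are disjoint. By independence of increments and Lemma~\ref{lem:max}(a,b),
\[
\P{E_T}\ge\big(1-e^{-g_T/\sqrt T}\big)\big(1-e^{-1/2}\big)\bar\Phi(g_T)\ge c\,\bar\Phi(g_T)\,,
\]
since $g_T/\sqrt T\sim vM$. On $E_T\cap G$, Lemma~\ref{lem:trap} shows that arm $1$ is chosen at most $T\le2t_0$ times in the first $n/2$ rounds, so $T_2(n)\ge n/4$. The event $G$ is independent of the $E_T$. Using \eqref{eq:single} and absorbing powers of $M$ into the exponent,
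\[
\Delta R_\mu(n)\ge\frac{n\Delta^2}8\sum_{T\in\mathcal T}\P{E_T}\ge\Delta^2b^4\exp\big((\psi(\alpha)-o(1))kM^2\big)\,.
\]
This proves the claim, since $\Delta b^2\ge1$.
\end{proof}

\paragraph{A lower bound for arbitrary strategies}
The prior $\mathcal N(0,1/k)$ acts like $k$ free observations equal to zero. If an arm really has mean zero, one would hope to save $k$ of the $2\log(n)/M^2$ plays that the bound of \citet{LR85} prescribes against an arm with mean $M$. No strategy can make that saving and recover much faster than in Corollary~\ref{cor:recover}.

\begin{theorem}\label{thm:any}
Fix $k,\Delta>0$ and $\alpha\in(0,1/4)$, and let $M\to\infty$ with $\Delta\log n\sim\alpha kM^3$. Any two-armed strategy with $\E[T_1(n)]\le2\log(n)/M^2-k$ at the means $(0,M)$ has regret at least $\exp\big((\frac12-2\alpha-o(1))kM^2\big)$ at the means $(M+\Delta,M)$.
\end{theorem}

\begin{proof}
We use the standard change of measure \citep[see][]{GMS19}. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history in the two instances, and let $E=\{T_1(n)\le n/2\}$. The data processing inequality and the chain rule for relative entropy give
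\[
\mathbb P_0(E)\log\frac1{\mathbb P_1(E)}-\log2\le\frac{(M+\Delta)^2}2\Big(\frac{2\log n}{M^2}-k\Big)=\log n-\Big(\frac12-2\alpha+o(1)\Big)kM^2\,.
\]
By Markov's inequality $\mathbb P_0(E)=1-O(\log(n)/n)$. Hence $n\,\mathbb P_1(E)\ge\exp((\frac12-2\alpha-o(1))kM^2)$. The regret in the second instance is at least $n\Delta\,\mathbb P_1(E)/2$.
\end{proof}

\section{Discussion}

Within the regular class, the finite-time guarantee for the flat prior extends as far as Cauchy tails and no further. The asymptotic guarantee for Gaussian priors takes effect much later than the prior density suggests. We close with two consequences and the cases that remain open.

\paragraph{Choice of prior}
Condition \eqref{eq:cauchy} is one-sided, since it restricts only how fast the density falls towards larger means. It is stricter than what estimation requires. By \eqref{eq:density}, every regular prior has a posterior mean within $C/\sqrt T$ of the empirical mean. The index, however, looks about $\sqrt{2\log n}$ standard deviations into the upper tail of the posterior, where the shape of the prior still matters.

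\paragraph{Horizon effects}
For a fixed gap, Theorem~\ref{thm:gauss} shows that the total regret falls from about $\exp(kM^2/2)$ to $O(M^3)$ as the horizon grows. A longer horizon raises the index from the start, and so prevents the mistake. The regret of a strategy that ignores the horizon can never decrease in this way.

\paragraph{More arms and other priors}
Our analysis of the Bayesian strategy is limited to two arms, because Lemma~\ref{lem:compare} is. Priors that are neither regular nor Gaussian are not covered. Theorem~\ref{thm:any} also leaves open the best constant for arbitrary strategies.

\appendix

\section{Comparison to Bayes}\label{sec:bayes}

The following lemma holds for arbitrary posteriors with finite means. The competing strategy in its proof is adapted from \citet{Lat16}. The new points are to run it at an arbitrary level $\lambda$ and to keep both terms on the left side.

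\begin{lemma}\label{lem:compare}
Let $\theta_1\sim P_1$ and $\theta_2\sim P_2$ be independent, and suppose that choosing arm $1$ is Bayesian optimal with two arms and $m$ rounds remaining. If $\tau$ attains $W=W_m(P_2,\lambda)$, then
\[
\frac Wm+\P{\tau=m}\,\E(\lambda-\theta_1)^+\le\E[\tau]\;\E(\theta_1-\lambda)^+\,.
\]
\end{lemma}

\begin{proof}
Let $\pi^*$ be a deterministic optimal strategy that starts with arm $1$, and let $N\le m-1$ be its number of plays of arm $2$. Let $\pi$ play arm $2$ for $\tau$ rounds and then run $\pi^*$ from the beginning until the $m$ rounds are used. The first $\tau$ requests of $\pi^*$ for arm $2$ are answered with the rewards already seen, and use no round. Then $\pi$ plays arm $2$ exactly $\max\{\tau,N\}$ times. With $D=(\tau-N)^+$, optimality of $\pi^*$ gives
\begin{equation}\label{eq:exchange}
0\ge\E[D(\theta_2-\theta_1)]=\E[D(\theta_2-\lambda)]+\E[D(\lambda-\theta_1)]\,.
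\end{equation}
Since $\mathbf 1\{\tau=m\}\le D\le\tau$ and $\tau$ is independent of $\theta_1$,
\[
\E[D(\lambda-\theta_1)]\ge\P{\tau=m}\,\E(\lambda-\theta_1)^+-\E[\tau]\,\E(\theta_1-\lambda)^+\,.
\]

For the other term, condition on the whole reward sequence of arm $1$. Then $\tau'=\min\{\tau,N\}\le m-1$ is a stopping time for the rewards of arm $2$. Let $X$ be the posterior mean of $\theta_2-\lambda$ at time $\tau'$. The stopping time $\tau'+\mathbf 1\{X>0\}$ shows that $\E[\tau'X]+\E X^+\le W$. Also $\E[\tau'X]\le(m-1)\E X^+$. Together these give $\E[\tau'(\theta_2-\lambda)]=\E[\tau'X]\le(1-1/m)W$. As $D=\tau-\tau'$, we get $\E[D(\theta_2-\lambda)]\ge W/m$. Substitute both bounds into \eqref{eq:exchange}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
The index of the chosen arm satisfies the bound by \eqref{eq:basic}, which settles the case of the Gittins strategy. If the Bayesian strategy chooses arm $1$, then Lemma~\ref{lem:compare} gives $W_m(P_2,\lambda)\le m^2\,\E(\theta_1-\lambda)^+$, and \eqref{eq:basic} bounds the index of arm $2$. The case where it chooses arm $2$ is symmetric.
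\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Let $G$ be the event that $\sqrt T(\mu_2-\hat\mu_{2,T})\le\sqrt w$ for all $T\le n$. Applying Lemma~\ref{lem:max}(c) to dyadic blocks gives $1-\P G\le Cw^{5/2}e^{-w/2}\le1/2$.

Fix a round $3\le t\le n/2$ on $G$. From here on, probabilities refer to the posterior and to future rewards drawn according to it. Put $H=\lceil n^{1/6}\rceil$. For $n$ large we have $m\ge112H^5$ and $\lambda+1/H\le\mu_2$, and moreover
\begin{equation}\label{eq:H}
\P{\theta_2>\lambda+1/H}\ge1/H\,,\qquad\E(\lambda-\theta_2)^+\le H\,.
\end{equation}
Indeed, for a regular prior \eqref{eq:density} gives $\P{\theta_2>\mu_2}\ge c\int_{\sqrt w}^\infty\phi(u)e^{-\kappa u}du=n^{-o(1)}$. For a Gaussian prior $\sqrt s(\mu_2-\nu)\le w/4+\sqrt w$, so $\P{\theta_2>\mu_2}\ge n^{-1/16-o(1)}$. In both cases $\E(\mu_2-\theta_2)^+\le w$.

We next find a nearby level around which the posterior tail changes little. Let $\delta=1/(2H^2)$ and split $[\lambda,\lambda+1/H]$ into $H$ intervals of length $2\delta$. Since $1/H\ge2^{-H}$, the midpoint $\lambda'$ of one of them satisfies
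\[
Q:=\P{\theta_2>\lambda'-\delta}\ge1/H\qquad\text{and}\qquad\P{\theta_2>\lambda'+\delta}\ge Q/2\,.
\]
Let $\tau$ attain $W=W_m(P_2,\lambda')$, and define
\[
J=m\,\E(\theta_2-\lambda')^+-W=\E\big[(m-\tau)(\theta_2-\lambda')^++\tau(\lambda'-\theta_2)^+\big]\,.
\]
Compare $\tau$ with $\min\{m,\tau(\lambda',2/\delta)\}$. By Lemma~\ref{lem:wald}, \eqref{eq:H} and the inequality $ue^{-4u/\delta}\le\delta/8$,
\[
J\le\frac{mQ\delta}8+\frac2\delta+H+2\le\frac{mQ\delta}8+7H^2\le\frac{mQ\delta}4\,.
\]
It follows that $\E[\tau]\le mQ+J/\delta\le5mQ/4$.

On $\{\tau<m\}$ the posterior mean at time $\tau$ is almost surely at most $\lambda'$, since otherwise one more play would improve on $\tau$. Hence $W\le m\,\E[(\theta_2-\lambda')^+\mathbf 1\{\tau=m\}]$, which rearranges to $m\,\E[(\theta_2-\lambda')^+\mathbf 1\{\tau<m\}]\le J$. Therefore
\[
\P{\tau=m}\ge\frac Q2-\frac J{m\delta}\ge\frac Q4>0\,,\qquad\text{and so}\quad\E[\tau]\le5m\,\P{\tau=m}\,.
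\]

If the Bayesian strategy chose arm $1$, Lemma~\ref{lem:compare} would give $\E(\lambda'-\theta_1)^+\le5m\,\E(\theta_1-\lambda')^+$. This contradicts \eqref{eq:trap}, because $\lambda'\ge\lambda$. For the Gittins strategy, the event $\{\tau=0\}$ is deterministic, so $\P{\tau=m}>0$ forces $\tau\ge1$. As $W\ge0$, we get $\gamma_2(t)\ge\lambda'$. Meanwhile $\gamma_1(t)<\lambda$ by \eqref{eq:stop}.
\end{proof}

\section{Proof of Lemma~\ref{lem:conc}}\label{sec:conc}

We first collect some standard facts \citep[see][]{Sie85}.

\begin{lemma}\label{lem:max}
Let $S_T$ be a standard Gaussian random walk, and let $b\ge1$ and $h,t,\epsilon>0$.
\begin{enumerate}
\item[(a)] $\phi(b)/(2b)\le\bar\Phi(b)\le\phi(b)/b$ \ and \ $\bar\Phi(b+h)\le e^{-bh}\,\bar\Phi(b)$.
\item[(b)] $\P{\exists T\ge t:S_T\ge\epsilon T}\le e^{-\epsilon^2t/2}$.
\item[(c)] $\P{\exists T\in[t,2t]:S_T\ge b\sqrt T}\le Cb\,e^{-b^2/2}$.
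\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is elementary, and (b) is Ville's inequality for $\exp(\epsilon S_T-\epsilon^2T/2)$. For (c), embed the walk in a Brownian motion and cover $[t,2t]$ by $\lceil b^2\rceil$ intervals of the form $[u,(1+b^{-2})u]$. By the reflection principle, each contributes at most $2\bar\Phi(b/\sqrt{1+b^{-2}})\le Ce^{-b^2/2}/b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We may assume that $N\epsilon^2\ge296K^2$, since otherwise the claim is trivial. A time $T$ in the event falls into at least one of three cases.

\emph{Case 1: $-K\le z_T<2$.} Here $N\le\Psi(z_T,T)\le74T$, so $\epsilon\sqrt T\ge2K$ and $S_T\ge\epsilon T-K\sqrt T\ge\epsilon T/2$. By Lemma~\ref{lem:max}(b), the probability is at most $e^{-N\epsilon^2/592}\le C/(N\epsilon^2)$.

\emph{Case 2: $z_T\ge2$ and $z_T^3e^{z_T^2/2}\ge N/2$.} Let $b$ be the least $z\ge2$ with $z^3e^{z^2/2}\ge N/2$. As in \citet{RZ24}, a union bound suffices:
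\[
\sum_{T\ge1}\bar\Phi(b+\epsilon\sqrt T)\le\frac{e^{-b^2/2}}b\int_0^\infty e^{-b\epsilon\sqrt u}\,du=\frac{2e^{-b^2/2}}{b^3\epsilon^2}\le\frac4{N\epsilon^2}\,.
\]

\emph{Case 3: $z_T\ge2$ and $Tz_Te^{z_T^2/2}\ge N/2$.} Write $h(z)=ze^{z^2/2}$. For $j\ge0$, let $b_j$ be the least $z\ge2$ with $h(z)\ge N2^{-j-2}$, and put $x_j=2^{j/2}b_j$. If $2^j\le T<2^{j+1}$, then $S_T/\sqrt T\ge b_j+\epsilon2^{j/2}$. By Lemma~\ref{lem:max}(c), this block has probability at most
\[
Cb_j\,e^{-b_j^2/2}e^{-\epsilon x_j}\le\frac C{N\epsilon^2}\,(\epsilon x_j)^2e^{-\epsilon x_j}\,.
\]
We have $h(b_j)\le2h(b_{j+1})$, and $h(z)/z^5$ is increasing for $z\ge2$. Thus $b_j\le2^{1/5}b_{j+1}$ and $x_{j+1}\ge2^{3/10}x_j$. Because the $x_j$ grow geometrically, $\sum_j(\epsilon x_j)^2e^{-\epsilon x_j}$ is bounded by a universal constant.
\end{proof}

\section{A Brief History of Prior Sensitivity}\label{sec:history}

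\begin{itemize}
\item \citet{PS92} study the posterior of a normal mean under Laplace and Student priors, whose influence on the posterior mean is bounded.
\item \citet{HT14} show that when variances are unknown, the asymptotic optimality of Thompson sampling depends on the prior for the variance. In our setting the variance is known, and the issue is uniformity in the means.
\item \citet{Lat15} determines the worst-case price that any strategy pays for favouring an arm. Theorem~\ref{thm:any} is an instance-dependent statement in the same spirit.
\item \citet{LL16} show that with two actions and two candidate models, Thompson sampling has worst-case regret of order $\sqrt{n/p_0}$ when the true model has small prior mass $p_0$.
\item \citet{Lat16} is the closest earlier work, and is described in the introduction.
\item \citet{Kau18} proves that a version of Bayes-UCB is asymptotically optimal for priors with a positive density, given known bounds on the means.
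\item \citet{Sim21} bound the loss in Bayesian reward caused by a wrong prior in terms of its total variation distance from the right one.
\item \citet{RZ24} prove sharp finite-time bounds for prior-free indices with confidence levels close to those of the flat-prior Gittins index.
\end{itemize}

\end{document}
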